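# The Price of Random Delays in Asynchronous Federated Learning with Arbitrary Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL), clients with different data return gradients after random delays. We determine, up to logarithmic factors, how much these delays slow down the best possible scheme on smooth, strongly convex problems. For a set $A$ of clients, let $\omega(A)$ be its share of the smoothness constant and $m(A)$ the expected time until its first member answers a new query. The cost of ill-conditioning is governed by $\sigma=\max_A m(A)\sqrt{\omega(A)}$. Every scheme needs time of order $\sigma\mu^{-1/2}\log(1/\varepsilon)$. A new multi-scale accelerated scheme matches this up to one logarithmic factor and an additive waiting term, with no bound on data heterogeneity. For $N$ clients with geometric delays of mean $\tau$ and condition number $\kappa$, the optimal time is
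$$\tilde\Theta\big((\tau+\sqrt\kappa+\tau\sqrt{\kappa/N})\log(1/\varepsilon)\big),$$
whereas a fixed delay $\tau$ forces $\Omega(\tau\sqrt\kappa\log(1/\varepsilon))$. With many clients, such random delays therefore cost an additive term instead of a factor.

**Index Terms:** Asynchronous federated learning, data heterogeneity, random delays, acceleration, lower bounds.

## I. Introduction

Federated learning trains one model on data that stay on many edge devices. The devices hold different data and their links are unreliable. A server that waits for all of them is slow. A server that does not wait sees outdated gradients from an unrepresentative subset of clients.

Hao et al. [1] study this tension in a model where a client retransmits until its upload succeeds, and only then receives new parameters. They compare a rule that uses each delayed gradient once (AUDG) with a rule that stores and reuses it (PSURDG). Their bounds contain the first three moments of the delays and do not tend to zero. The question behind this comparison concerns all rules: how much training time must be lost to random delays when the data are heterogeneous?

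A natural guess is that the mean delay $\tau$ multiplies the $\sqrt\kappa$ iterations of synchronous accelerated training. This is correct for fixed delays. For the random delays of [1] it can be wrong by a factor of nearly $\sqrt N$. In any short window, a few clients happen to complete a round trip, and they form a random sample. A small sample is enough to estimate how much the gradient changed in a short time. Longer windows contain larger changes, but they also provide larger samples.

The contributions are as follows.

- We give an accelerated scheme that uses all window lengths at once (Theorem 1). It converges linearly without any bound on heterogeneity and stores no table of client gradients.
- We prove a lower bound for randomized schemes (Theorem 2). Both bounds are governed by the same quantity $\sigma$, for a class of delay processes that includes unequal latencies, unequal failure rates and a limited number of channels (Theorem 3).
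- For the Bernoulli transmission model of [1], we obtain the optimal time in closed form, up to logarithms, for arbitrary success probabilities (Corollary 1). With one random upload per slot it is $\tilde\Theta((N+\sqrt{N\kappa})\log(1/\varepsilon))$. This is the optimal complexity of finite-sum optimization without delays, although here a reply is $N$ slots old on average.

The scheme uses exact local gradients, evaluates logarithmically many of them per round trip, and needs each client's response-time distribution. A logarithmic gap between the two bounds remains.

## II. Related Work

Gradient reuse goes back to the incremental aggregated gradient method [2] and SAG [3], and appears in federated learning as MIFA [4]. With delays at most $\tau$, the incremental method needs $O(\tau\kappa\log(1/\varepsilon))$ iterations [5]. Waiting for all clients and applying Nesterov's method gives $O(\tau\sqrt\kappa\log(1/\varepsilon))$, which is optimal for a fixed delay [6].

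Optimal time complexities for heterogeneous workers are studied in [7]–[10]. These works fix the computation speeds or condition on their realization, and their bounds for arbitrary heterogeneity multiply the condition term by the time of the slowest worker. Here the losses are fixed before the delays are drawn, so a scheme can exploit the randomness of the delays. With homogeneous data one may simply discard late gradients [11]. With heterogeneous data, discarding alone can change the objective.

The closest work is that of Glasgow and Wootters [12]. They consider distributed data with one random, stale upload per iteration, and show that a variant of SAGA needs $\tilde O((N+\sqrt N\kappa)\log(1/\varepsilon))$ iterations when each machine holds one function. The observation that random delays can be milder than adversarial ones in this setting is theirs. We replace $\sqrt N\kappa$ by $\sqrt{N\kappa}$, which cannot be improved even without delays [13].

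Several ingredients of our scheme are known. Paying for sampling variance by pulling iterates toward earlier points is the negative momentum of Katyusha [14]. Nested gradient differences were used for nonconvex problems without delays in [15]. Proximal steps on several time scales, combined with extrapolation, appear in deterministic gradient sliding [16], [17]. Our lower bound combines Nesterov's chain, the random rotation and dead zone of [13], and the depth argument of [18]. The new parts are an accelerated scheme in which sampling error and staleness are controlled together at every scale, and the identification of $\sigma$ as the quantity that governs both bounds.

## III. The System Model

### A. Losses, Delays and Schemes

A server and $N$ clients minimize $f=\sum_{i=1}^N\lambda_if_i$ on $\mathbb R^d$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$. Training starts at the origin, and $w^*$ is the minimizer of $f$.

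**Assumption 1 (Smoothness).** Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$. We write $\omega_i=\lambda_iL_i$, $\omega(A)=\sum_{i\in A}\omega_i$ and $L=\sum_i\omega_i$.

**Assumption 2 (Strong Convexity).** The global loss $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

Nothing is assumed about the distances between local optima or the size of local gradients.

Time is slotted. A *job* is a triple $(i,s,t)$ with $1\le s<t$. At time $s$, client $i$ downloads a finite list of points, which may depend on all replies received up to time $s$. At time $t$, the values and gradients of $f_i$ at these points reach the server. The set of jobs is random and does not depend on the losses or on the scheme. The *response time* of client $i$ after time $s\ge0$ is
$$\xi_i(s)=\min\{t-s:\ (i,s',t)\text{ is a job with }s'>s\}\ \ge 2 .$$

**Assumption 3 (Memoryless Response).** There is a filtration $(\mathcal F_s)$ such that the jobs ending by time $s$ are $\mathcal F_s$-measurable. The vector $(\xi_i(s))_{i\le N}$ is independent of $\mathcal F_s$, has finite mean, and has a law that does not depend on $s$.

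**Assumption 4 (No Positive Correlation).** For all $h$ and $i\ne i'$, the events $\{\xi_i\le h\}$ and $\{\xi_{i'}\le h\}$ have covariance at most zero.

Two families of models satisfy both assumptions.

*Latency models.* Each client starts a job in every slot. The durations are independent, with a law that depends on the client. Fixed latencies and lost jobs are allowed, provided that each client's jobs are not all lost.

*Contact models.* At each time $t$, a set $\mathcal I_t$ of clients uploads its pending replies and then downloads new points. Thus consecutive contacts of a client form a job. The sets $\mathcal I_t$ are i.i.d., and $p_i=\Pr(i\in\mathcal I_t)>0$. We allow three cases:

1. Clients make contact independently. This is the Bernoulli model of [1].
2. $\mathcal I_t$ is a uniformly random set of fixed size, modelling a limited number of channels.
3. $\mathcal I_t$ is a single client drawn with probabilities $p_i$, as in [12].

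Here $\xi_i(s)$ is the wait for the second contact after $s$. Assumption 4 holds because the contact indicators are negatively associated in all three cases, so increasing functions of disjoint sets of them have nonpositive covariance [19].

A scheme may be randomized and may use unlimited storage and server computation. We call it *admissible* if the number and the norms of its queries up to time $T$ have a bound independent of $d$. The bound may depend on $T$, on all other parameters and on $\max_i\|\nabla f_i(0)\|$. Let $T^*(\varepsilon)$ be the least time at which some admissible scheme outputs $\hat w$ with
$$E\|\hat w-w^*\|^2\le\varepsilon\|w^*\|^2$$
for all losses satisfying Assumptions 1 and 2, in every dimension.

### B. The Coalition Delay and Notations

**Definition 1.** For a nonempty set $A$ of clients, let $\xi_A=\min_{i\in A}\xi_i$ and $m(A)=E\,\xi_A$. The *coalition delay* is
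$$\sigma=\max_{A\ne\emptyset}\ m(A)\sqrt{\omega(A)} .$$

Section IV constructs the scheme. Section V proves the lower bound and compares the two bounds, and Section VI evaluates them for contact models.

**Table I. Notations**

| Notation | Definition |
|---|---|
| $m_i,\ \bar m$ | $E\,\xi_i$ and $\max_im_i$ |
| $u_i(h)$ | $\Pr(\xi_i>h)$ |
| $h_k$ | $2^k$, the block length of level $k$ |
| $j_k(t)$ | $\lceil t/h_k\rceil$, the level-$k$ block containing $t$ |
| $c,\ C$ in bounds | positive universal constants |

**Lemma 1 (Tails of Response Times).** For every $A$ and all integers $a,b\ge0$,
$$\Pr(\xi_A>a+b)\le\Pr(\xi_A>a)\Pr(\xi_A>b),\qquad E\,\xi_A^2\le2m(A)^2 .$$
In particular, $u_i(h)\le2m_i^2/h^2$.

*Proof.* If $\xi_A(0)>a+b$, then $\xi_A(0)>a$ and $\xi_A(a)>b$. The first event lies in $\mathcal F_a$ and the second is independent of $\mathcal F_a$. This gives the first claim. Summing it over $a,b\ge0$ gives $E[\xi_A(\xi_A+1)/2]\le m(A)^2$. The last claim is Markov's inequality. ∎

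## IV. Multi-Scale Accelerated Updates with Delayed Differences

### A. The Aggregation Rule and Its Asynchronous Error

Give each client a *cutoff level* $c_i$ with $u_i(h_{c_i})<1$. The client takes part only in levels $k\ge c_i$. Any such choice is allowed for now, and Lemma 5 will provide a good one. Define
$$\Omega_k=\sum_{i:\,c_i=k}\omega_i,\qquad \theta_k=\max_{i:\,c_i\le k}\frac{\omega_i\,u_i(h_k)}{1-u_i(h_k)},\qquad \rho_k=h_k\sqrt{\Omega_k+\theta_k},\qquad S=\sum_{k\ge0}\rho_k,$$
where an empty maximum is zero. The term $\Omega_k$ measures staleness and $\theta_k$ measures sampling variance. The sum $S$ is finite by Lemma 1.

Let $H=2^K$ be the least power of two that is at least $36S/\sqrt\mu$ and at least every $h_{c_i}$. Set
$$\beta_k=\frac{H\rho_k}{3S},\qquad \gamma_k=\frac{432\,S\rho_k}{H},\qquad W=\lceil2\bar m\rceil\,\lceil\log_2 2N\rceil .$$
In the rest of this section, levels range over $0\le k\le K$.

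The scheme runs in stages. A stage starts from a point $x_0$ and builds a server sequence $z_1,\dots,z_H$. Let $\bar z_{k,j}$ be the average of $z_t$ over the block $(j-1)h_k<t\le jh_k$, with $\bar z_{k,0}=x_0$. For each cutoff $c$, the stage also builds query points $x^c_t$ at the multiples $t$ of $h_c$, with $x^c_t=x_0$ for $t\le0$.

For $k\ge c_i$, put
$$G_i(t)=\lambda_i\nabla f_i(x^{c_i}_t),\qquad \Delta_{i,k,j}=G_i(jh_k)-G_i((j-1)h_k),$$
$$v_{i,k,j}=\big(1+2\cdot\mathbf 1[k=c_i]\big)\Delta_{i,k,j-2}+\mathbf 1[j\text{ even}]\,\Delta_{i,k,j-3}.$$
Note that $\Delta_{i,k,j}=0$ for $j\le0$, and hence $v_{i,k,j}=0$ for $j\le2$.

**Definition 2.** For $j\ge3$ let
$$\chi_{i,k,j}=\frac{\mathbf 1[\xi_i((j-2)h_k)\le h_k]}{1-u_i(h_k)},$$
and let $\chi_{i,k,j}=1$ for $j\le2$. The aggregation rule is
$$g_t=\nabla f(x_0)+\sum_k\ \sum_{i:\,c_i\le k}\chi_{i,k,j_k(t)}\,v_{i,k,j_k(t)}.\tag{1}$$
In analogy with [1], the asynchronous error is
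$$e(t)=\sum_iG_i\big(j_{c_i}(t)\,h_{c_i}\big)-g_t .$$

**Algorithm 1 (One Stage from $x_0$).**

1. Post $x_0$ for $W$ slots. If some client has not returned $\nabla f_i(x_0)$, wait $H$ more slots and return $x_0$. Otherwise reset the clock to $0$.
2. For $t=1,\dots,H$:
   - Post to client $i$ the points $x^{c_i}_{(j_k(t)-l)h_k}$, for $l=1,2,3$ and $k\ge c_i$.
   - Form $g_t$ by (1), and define $z_t$ by
   $$g_t+\sum_k\frac{\gamma_k}{h_k}\big(z_t-\bar z_{k,j_k(t)-1}\big)=0.\tag{2}$$
   - For each cutoff $c$ with $h_c\mid t$, define $x^c_t$ by
   $$h_c\big(x^c_t-\bar z_{c,t/h_c}\big)=\sum_{k\ge c:\ h_k\mid t}\beta_k\big(x^c_{t-h_k}-x^c_t\big).\tag{3}$$
3. Return $\bar x=\frac14x_0+\frac3{4H}\sum_{t=1}^Hz_t$.

Equations (2) and (3) are solved by a scalar division. The server can also evaluate (1) in time. If $j\ge3$ and $\chi_{i,k,j}\ne0$, then client $i$ started and finished a job within block $j-1$ of level $k$. That job contained the points with indices $(j-2)h_k$, $(j-3)h_k$ and $(j-4)h_k$, so $v_{i,k,j}$ is known before block $j$ begins.

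For the analysis, condition on the history up to a successful step 1. Let $n_k=H/h_k$. Put $y_{k,j}=\bar z_{k,j}-w^*$ for $0\le j\le n_k$, and $y_{k,j}=0$ for $j>n_k$. Define
$$\mathcal D_k=\sum_{i:\,c_i\le k}\ \sum_{j=1}^{n_k}\frac{\|\Delta_{i,k,j}\|^2}{\omega_i},\qquad \mathcal Z_k=\sum_{j=1}^{n_k+1}\|y_{k,j}-y_{k,j-1}\|^2 .$$
The next two lemmas produce negative multiples of $\mathcal D_k$ and $\mathcal Z_k$ at every level. These will absorb the asynchronous error.

**Lemma 2 (Separation of the Asynchronous Error).**
$$\frac{4H}3\big(f(\bar x)-f(w^*)\big)\le\frac H3\big(f(x_0)-f(w^*)\big)+\sum_{t=1}^H\langle g_t+e(t),z_t-w^*\rangle-\frac12\sum_k\beta_k\mathcal D_k .$$

*Proof.* Fix a client $i$. Write $c=c_i$, $x_t=x^c_t$, $F=\lambda_i(f_i-f_i(w^*))$ and $B=\sum_{k\ge c}\beta_k\le H/3$. Let $\sum'$ denote a sum over the multiples $t$ of $h_c$ in $(0,H]$.

Summing (3), the right side telescopes at each level. This gives
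$$\frac{4H}3\bar x=\Big(\frac H3-B\Big)x_0+Bx_H+{\sum}'h_cx_t .$$
By convexity,
$$\frac{4H}3F(\bar x)\le\Big(\frac H3-B\Big)F(x_0)+BF(x_H)+{\sum}'h_cF(x_t).\tag{4}$$
Convexity also gives $F(x_t)\le\langle G_i(t),x_t-w^*\rangle$. Together with (3), this yields
$$h_cF(x_t)\le h_c\langle G_i(t),\bar z_{c,t/h_c}-w^*\rangle+\sum_{k\ge c:\ h_k\mid t}\beta_k\langle G_i(t),x_{t-h_k}-x_t\rangle .$$
Since $F$ is convex and $\omega_i$-smooth,
$$\langle G_i(t),x_{t-h_k}-x_t\rangle\le F(x_{t-h_k})-F(x_t)-\frac{\|\Delta_{i,k,t/h_k}\|^2}{2\omega_i}.$$
Summing over $t$ and telescoping again,
$${\sum}'h_cF(x_t)\le\sum_{t=1}^H\langle G_i(j_c(t)h_c),z_t-w^*\rangle+B\big(F(x_0)-F(x_H)\big)-\sum_{k\ge c}\beta_k\sum_{j=1}^{n_k}\frac{\|\Delta_{i,k,j}\|^2}{2\omega_i}.$$
Insert this into (4) and sum over $i$. ∎

**Lemma 3 (The Server Step).**
$$\sum_{t=1}^H\langle g_t,z_t-w^*\rangle\le\frac12\sum_k\gamma_k\big(\|x_0-w^*\|^2-\mathcal Z_k\big).$$

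*Proof.* By (2), with $j=j_k(t)$ in each term,
$$\langle g_t,z_t-w^*\rangle=\sum_k\frac{\gamma_k}{2h_k}\Big(\|\bar z_{k,j-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-\bar z_{k,j-1}\|^2\Big).$$
By Jensen's inequality, the sum of the level-$k$ term over block $j$ is at most
$$\frac{\gamma_k}2\big(\|y_{k,j-1}\|^2-\|y_{k,j}\|^2-\|y_{k,j}-y_{k,j-1}\|^2\big).$$
Sum over $j\le n_k$, and note that $\|y_{k,n_k}\|^2$ is the last term of $\mathcal Z_k$. ∎

### B. Convergence Analysis

**Lemma 4 (The Bound on the Asynchronous Error).**
$$E\sum_{t=1}^H\langle e(t),z_t-w^*\rangle\le12\sum_k\rho_k\sqrt{E\mathcal D_k\;E\mathcal Z_k}.$$

*Proof.* Fix $t$ and write $j_k=j_k(t)$. Since $j_{k+1}=\lceil j_k/2\rceil$, the time $(j_k-2)h_k$ exceeds $(j_{k+1}-2)h_{k+1}$ by $h_k$ if $j_k$ is odd, and by $2h_k$ if $j_k$ is even. Hence, for $c_i\le k<K$,
$$G_i((j_k-2)h_k)-G_i((j_{k+1}-2)h_{k+1})=\Delta_{i,k,j_k-2}+\mathbf 1[j_k\text{ even}]\,\Delta_{i,k,j_k-3}.$$
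Sum over $k$ and use $j_K=1$. With $c=c_i$, we obtain
$$G_i(j_ch_c)=G_i(0)+\sum_{k\ge c}v_{i,k,j_k}+\Delta_{i,c,j_c}+\Delta_{i,c,j_c-1}-2\Delta_{i,c,j_c-2}.$$
Define
$$P_{k,j}=\sum_{i:\,c_i=k}\Delta_{i,k,j},\qquad Q_{k,j}=\sum_{i:\,c_i\le k}(1-\chi_{i,k,j})v_{i,k,j}.$$
Then
$$e(t)=\sum_k\big(P_{k,j_k}+P_{k,j_k-1}-2P_{k,j_k-2}+Q_{k,j_k}\big).$$
The level-$k$ term is constant on level-$k$ blocks. So $\sum_t\langle e(t),z_t-w^*\rangle=\sum_kh_k(\mathrm A_k+\mathrm B_k)$, where
$$\mathrm A_k=\sum_{j=1}^{n_k}\langle P_{k,j}+P_{k,j-1}-2P_{k,j-2},\,y_{k,j}\rangle,\qquad \mathrm B_k=\sum_{j=3}^{n_k}\langle Q_{k,j},y_{k,j}\rangle .$$

*Part A (staleness).* Since $P_{k,j}=0$ for $j\le0$ and $y_{k,j}=0$ for $j>n_k$, a shift of indices gives
$$\mathrm A_k=\sum_{j=1}^{n_k}\big\langle P_{k,j},\ (y_{k,j}-y_{k,j+1})+2(y_{k,j+1}-y_{k,j+2})\big\rangle .$$
Cauchy–Schwarz over the clients gives $\sum_j\|P_{k,j}\|^2\le\Omega_k\mathcal D_k$. Therefore $\mathrm A_k\le3\sqrt{\Omega_k\mathcal D_k\mathcal Z_k}$, and
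$$E\,\mathrm A_k\le3\sqrt{\Omega_k\,E\mathcal D_k\,E\mathcal Z_k}.\tag{5}$$

*Part B (sampling).* Fix $j\ge3$ and condition on the history at time $(j-2)h_k$. This fixes $y_{k,j-2}$ and the vectors $v_i=v_{i,k,j}$. By Assumption 3, each $\chi_{i,k,j}$ has conditional mean one. Thus $E\langle Q_{k,j},y_{k,j-2}\rangle=0$.

Let $\Sigma$ be the covariance matrix of these weights. It is positive semidefinite, its diagonal entries are $u_i(h_k)/(1-u_i(h_k))$, and its other entries are nonpositive by Assumption 4. The conditional mean of $\|Q_{k,j}\|^2$ is therefore
$$\sum_{i,i'}\Sigma_{ii'}\langle v_i,v_{i'}\rangle\le2\sum_i\Sigma_{ii}\|v_i\|^2-\sum_{i,i'}\Sigma_{ii'}\|v_i\|\|v_{i'}\|\le2\theta_k\sum_i\frac{\|v_i\|^2}{\omega_i}.$$
The definition of $v$ gives $\sum_j\|v_{i,k,j}\|^2\le16\sum_j\|\Delta_{i,k,j}\|^2$. Hence $\sum_jE\|Q_{k,j}\|^2\le32\,\theta_kE\mathcal D_k$. Also $\sum_j\|y_{k,j}-y_{k,j-2}\|^2\le4\mathcal Z_k$. It follows that
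$$E\,\mathrm B_k=E\sum_{j=3}^{n_k}\langle Q_{k,j},y_{k,j}-y_{k,j-2}\rangle\le\sqrt{128\,\theta_k\,E\mathcal D_k\,E\mathcal Z_k}.\tag{6}$$

Add (5) and (6), and use $3\sqrt{\Omega_k}+\sqrt{128\,\theta_k}\le12\sqrt{\Omega_k+\theta_k}$. ∎

**Theorem 1 (The Upper Bound).** Under Assumptions 1–4, the output $\hat w$ of $n$ consecutive stages satisfies
$$E\|\hat w-w^*\|^2\le\kappa\,(3/4)^n\|w^*\|^2 .$$
Each stage lasts $W+H$ slots. Consequently, for $0<\varepsilon<1$,
$$T^*(\varepsilon)\le C\Big(\bar m\log 2N+\max_ih_{c_i}+\frac S{\sqrt\mu}\Big)\log\frac\kappa\varepsilon .$$

*Proof.* Since $\beta_k\gamma_k=144\rho_k^2$,
$$12\rho_k\sqrt{E\mathcal D_k\,E\mathcal Z_k}\le\tfrac12\beta_kE\mathcal D_k+\tfrac12\gamma_kE\mathcal Z_k .$$
Combine Lemmas 2–4 and use $\sum_k\gamma_k\le432S^2/H$. After a successful step 1,
$$Ef(\bar x)-f(w^*)\le\frac14\big(f(x_0)-f(w^*)\big)+\frac{162\,S^2}{H^2}\|x_0-w^*\|^2\le\frac12\big(f(x_0)-f(w^*)\big).$$
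The last inequality uses strong convexity and $H\ge36S/\sqrt\mu$.

By Markov's inequality and Lemma 1, $u_i(W)\le1/(2N)$. So step 1 succeeds with probability at least $1/2$, whatever the past. Each stage therefore multiplies the expected loss gap by at most $3/4$. Now use $\frac\mu2\|w-w^*\|^2\le f(w)-f(w^*)\le\frac L2\|w-w^*\|^2$.

The scheme is admissible because it makes finitely many updates with bounded coefficients and Lipschitz gradients. ∎

Apart from the exact gradient $\nabla f(x_0)$, rule (1) contains only differences of gradients of the same client. This is why distances between local optima never enter the bound. A slow reply is still used, but only at the coarse levels whose windows contain it.

A job evaluates at most $3(K+1)$ gradients and need only upload the $K+1$ vectors $v_{i,k,j}$. The server keeps running sums, so it stores $O(K^2)$ vectors, plus $O(K)$ scalars per client. In comparison, PSURDG stores $N$ vectors.

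## V. The Limit of All Schemes

### A. The Lower Bound

We also consider schemes with *local steps*, in which a client may choose further query points adaptively during a job.

**Theorem 2 (The Lower Bound).** Let Assumption 3 hold. For every admissible scheme, every $T\ge1$ and every nonempty set $A$, there are losses satisfying Assumptions 1 and 2, with $w^*\ne0$, such that the output at time $T$ obeys
$$E\|\hat w-w^*\|^2\ge\frac1{32}\exp\Big(-\frac{23\,T\sqrt\mu}{m(A)\sqrt\Omega}\Big)\|w^*\|^2,\qquad\Omega=\omega(A).$$
For schemes with local steps, the same holds with $\Omega=\min\{\omega(A_1),\omega(A_2)\}$, for any partition of $A$ into two nonempty sets.

*Proof.* **Step 1: the coalition completes few rounds.** Put $t_0=0$ and $t_{j+1}=t_j+\xi_A(t_j)$. These are stopping times. By Assumption 3, their increments are i.i.d. with mean $m=m(A)$.

Let $n=\lceil2T/m\rceil$. Then $Et_n\ge2T$, and Lemma 1 gives $Et_n^2\le2(Et_n)^2$. By the Paley–Zygmund inequality, $\Pr(t_n>T)\ge1/8$.

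Assign a job of a client in $A$ to round $2j+1$ if it starts strictly between $t_j$ and $t_{j+1}$, and to round $2j+2$ if it starts at $t_{j+1}$. A job of $A$ that starts after $t_j$ cannot end before $t_{j+1}$. Hence the list downloaded in a job depends on replies of $A$ from earlier rounds only. If $t_n>T$, the output depends on replies of $A$ from the first
$$D=2n-2\le4T/m$$
rounds only.

**Step 2: the losses.** Let $r\in(0,1)$ solve $(1-r)^2/r=8\mu/\Omega$. Then
$$\ln(1/r)\le r^{-1/2}-r^{1/2}=\sqrt{8\mu/\Omega}.$$
Choose $\ell>D$ with $r^{2(\ell-D)}\le1/4$, and a small $\eta>0$. Let $q_1,\dots,q_\ell$ be a uniformly random orthonormal frame in $\mathbb R^d$. Write $w_j=\langle q_j,w\rangle$ for $j\ge1$, and $w_0=1$. Define
$$\psi(s)=\tfrac12\max(|s|-\eta,0)^2,\qquad \Psi(w)=\frac14\sum_{j=1}^\ell\psi(w_{j-1}-w_j)+\frac{1-r}4\psi(w_\ell).$$
The function $\Psi$ is convex and $1$-smooth. Set
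$$f_i(w)=\frac{\mu L_i}{2L}\|w\|^2+\mathbf 1[i\in A]\,\frac{L_i}2\Psi(w).$$
Since $\kappa\ge2$, each $f_i$ is $L_i$-smooth, and $f=\frac\mu2\|w\|^2+\frac\Omega2\Psi$.

For $\eta=0$, the choice of $r$ makes $w^\circ=\sum_jr^jq_j$ the minimizer of $f$. It satisfies
$$\sum_{j>D}(w_j^\circ)^2\ge\tfrac34r^{2D}\|w^\circ\|^2 .$$
Because $|\psi'(s)-s|\le\eta$, strong convexity gives $\|w^*-w^\circ\|\le\eta\sqrt\ell\,\Omega/\mu$. We can therefore fix $\eta$, independently of $d$, so that
$$|w_j|\le\eta/2\ \text{ for all }j>D\quad\Longrightarrow\quad\|w-w^*\|^2\ge\tfrac12r^{2D}\|w^*\|^2>0.\tag{7}$$
The norm $\|w^*\|$ depends on neither the frame nor $d$. Projecting the output onto the ball of this radius does not increase its error, so we may assume that the output is bounded.

**Step 3: each round reveals one direction.** Condition on the scheme's random choices and on a set of jobs with $t_n>T$. Consider a modified run in which the jobs of each round $a\le D$ are answered using only the terms $j\le a$ of the sum in $\Psi$. Halt this run if it would exceed the admissibility bound.

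In the modified run, the queries of round $a$ are functions of $q_1,\dots,q_{a-1}$. The same holds for the output, which we count as a query of round $D+1$. For such a query $w$ and $j\ge a$, the conditional mean of $w_j^2$ given $q_1,\dots,q_{a-1}$ is at most $\|w\|^2/(d-\ell)$. For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, every query of every round $a\le D+1$ has $|w_j|\le\eta/2$ for all $j\ge a$.

On this event, all omitted terms and their gradients vanish at the queries. By induction the modified run equals the true run, and (7) applies to the output. Averaging over the frame,
$$E\|\hat w-w^*\|^2\ge\tfrac18\cdot\tfrac12\cdot\tfrac12\,r^{2D}\|w^*\|^2 .$$
Some fixed frame, chosen before the jobs are drawn, attains this bound. Finally, $2D\ln(1/r)\le8\sqrt8\,T\sqrt\mu/(m\sqrt\Omega)$ and $8\sqrt8<23$.

**Step 4: local steps.** Let $\Psi_1$ consist of the terms $\frac14\psi(w_{j-1}-w_j)$ with $j$ odd, and let $\Psi_2=\Psi-\Psi_1$. For $i\in A_b$, replace $\Psi$ in $f_i$ by $\Omega\Psi_b/\omega(A_b)$. The formula for $f$ is unchanged.

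Consider a job of round $a$ in the modified run. If the client does not own term $a$, its adaptive queries still depend only on $q_1,\dots,q_{a-1}$, and Step 3 applies. If it owns term $a$, its queries depend only on $q_1,\dots,q_a$. It then does not own term $a+1$, so its omitted terms vanish as soon as $|w_j|\le\eta/2$ for all $j\ge a+1$. The same union bound completes the proof. ∎

### B. The Comparison Between the Two Bounds

Theorem 1 is stated in terms of $S$, and Theorem 2 in terms of coalitions. The link is that any group of clients that is hard to sample in a window is also likely to be entirely silent in it. Put
$$\Lambda=1+\log_2\frac{\bar m\sqrt L}\sigma .$$
Definition 1 gives $\max\{2\sqrt L,\ \bar m\sqrt{\min_i\omega_i}\}\le\sigma\le\bar m\sqrt L$. Hence
$$1\le\Lambda\le\min\Big\{\log_2\bar m,\ \ 1+\tfrac12\log_2\frac L{\min_i\omega_i}\Big\}.$$

**Lemma 5 (The Choice of Cutoffs).** There are cutoffs with $h_{c_i}\le4\bar m$ for all $i$ and $S\le24\Lambda\sigma$.

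*Proof.* Call client $i$ *slow at $h$* if
$$h^2\omega_iu_i(h)>20\sigma^2(1-u_i(h)).$$
By Lemma 1, the left side is at most $2\omega_im_i^2\le2\sigma^2$. So a slow client has $1-u_i(h)<1/10$. In particular, no client is slow at any $h\ge2\bar m$.

We claim that the clients slow at $h$ have total weight at most $4\sigma^2/h^2$. Suppose there is at least one, and let $A$ be an inclusion-maximal set of them with $\sum_{i\in A}(1-u_i(h))\le1/2$. A union bound gives $\Pr(\xi_A>h)\ge1/2$. Thus $m(A)\ge h/2$, and $\omega(A)\le4\sigma^2/h^2$. Slowness now gives
$$\sum_{i\in A}(1-u_i(h))\le\frac{h^2\omega(A)}{20\sigma^2}\le\frac15 .$$
Any further slow client could be added to $A$. By maximality there is none, which proves the claim.

Let $h^*=\sigma/\sqrt L\in[2,\bar m]$, and let $k_0$ be the first level with $h_{k_0}\ge h^*$. Let $c_i$ be the least $k\ge k_0$ such that client $i$ is not slow at any $h_l$ with $l\ge k$. Then $u_i(h_{c_i})<1$ and $h_{c_i}\le4\bar m$. Moreover, $\rho_k=0$ for $k<k_0$, and $h_k^2\theta_k\le20\sigma^2$ for all $k$.

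At the first level, $h_{k_0}^2\Omega_{k_0}\le4(h^*)^2L=4\sigma^2$. For $k>k_0$, every client with cutoff $k$ is slow at $h_{k-1}$, so $h_k^2\Omega_k\le16\sigma^2$. Hence $\rho_k\le6\sigma$ for all $k$. At most $\Lambda+2$ levels have $h^*\le h_k\le4\bar m$.

For $h_k>4\bar m$ we have $\Omega_k=0$ and, by Lemma 1,
$$u_i(h_k)\le u_i(h_k/2)^2\le64m_i^4/h_k^4\le\tfrac14 .$$
Thus $\rho_k\le12\sigma\bar m/h_k$, and these levels contribute at most $6\sigma$ in total. Altogether, $S\le6\sigma(\Lambda+3)\le24\Lambda\sigma$. ∎

**Theorem 3 (The Price of Delays).** Under Assumptions 1–4, for $0<\varepsilon<1/32$,
$$\frac{\sigma}{23\sqrt\mu}\,\ln\frac1{32\varepsilon}\ \le\ T^*(\varepsilon)\ \le\ C\Big(\bar m\log2N+\frac{\Lambda\sigma}{\sqrt\mu}\Big)\log\frac\kappa\varepsilon .$$

*Proof.* Apply Theorem 2 to a maximizing coalition, and Theorem 1 to the cutoffs of Lemma 5. ∎

The waiting term $\bar m\log2N$ does not depend on the conditioning. When $\sigma/\sqrt\mu$ exceeds it and $\varepsilon\le1/(64\kappa)$, the two bounds differ by a factor $O(\Lambda)$. For equal $\omega_i$, this factor is $O(\log 2N)$.

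## VI. Results for Random Transmission Failures

For contact models, the waiting term has a matching lower bound as well. Write
$$p_{\min}=\min_ip_i,\qquad M=\max_i\frac1{p_i}\sqrt{\frac{\lambda_iL_i}\mu}.$$

**Corollary 1 (Contact Models).** In each of the three contact models, for $0<\varepsilon\le1/(64\kappa)$,
$$c\Big(\frac1{p_{\min}}+\sqrt\kappa+M\Big)\ \le\ \frac{T^*(\varepsilon)}{\log(1/\varepsilon)}\ \le\ C\Big(\frac{\log2N}{p_{\min}}+\sqrt\kappa+M\log\frac2{p_{\min}}\Big).$$
If $N\ge2$ and all clients have the same $p_i$ and $\omega_i$, the lower bound also holds with local steps.

*Proof.* *Upper bound.* Here $m_i=2/p_i$. For $h\ge2$, put $y=(h-1)p_i\ge hp_i/2$. The probability of at most one contact in $h$ slots is
$$u_i(h)=(1-p_i)^{h-1}(1+y)\le e^{-y}(1+y).$$
The exponential series gives $e^y-1-y\ge y^2(1+y)(1+y^2)/120$. Therefore
$$\frac{u_i(h)}{1-u_i(h)}\le\frac{120}{y^2(1+y^2)}.$$
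Take $c_i=1$ for all $i$. Then $\Omega_1=L$, all other $\Omega_k$ vanish, and
$$h_k^2\theta_k\le\frac{C\mu M^2}{1+h_k^2p_{\min}^2}.$$
Summing over the levels gives $S\le2\sqrt L+C\sqrt\mu\,M\log(2/p_{\min})$. Now apply Theorem 1.

*Lower bound.* Theorem 2 with all clients gives the term $\sqrt\kappa$, and with singletons it gives $M$. The term $1/p_{\min}$ needs proof only if $p_{\min}\le1/2$. Give each client $l$ the loss $\mu L_l\|w\|^2/(2L)$. For a client $i$ with $p_i=p_{\min}$, add $\mp(\mu/\lambda_i)\langle q,w\rangle$, where $q$ is a unit vector. Then $w^*=\pm q$. With probability $(1-p_{\min})^T\ge4^{-p_{\min}T}$, this client makes no contact by time $T$, and the two signs cannot be distinguished. For one of them, the mean squared error is at least this probability.

*Local steps.* For identical clients, apply Theorem 2 to all clients split into two nearly equal halves, and to a pair of clients. A pair has $m(A)\ge1/(2p_{\min})$. These two choices give $\sqrt\kappa$ and $M$ up to constants, and the argument for $1/p_{\min}$ is unchanged. ∎

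For identical clients with $\tau=1/p$, we have $M=\tau\sqrt{\kappa/N}$. Table II compares the resulting time with earlier guarantees.

**Table II. Time to reach accuracy $\varepsilon$ for identical clients, logarithmic factors omitted**

| Scheme | Mean time $\tau$ between contacts | One upload per slot ($\tau=N$) |
|---|---|---|
| AUDG, PSURDG [1] | bound does not tend to zero | bound does not tend to zero |
| Incremental aggregated gradient [5] | $\tau\kappa$ | $N\kappa$ |
| Nesterov's method with waiting | $\tau\sqrt\kappa$ | $N\sqrt\kappa$ |
| ADSAGA [12] | not covered | $N+\sqrt N\,\kappa$ |
| Algorithm 1 and lower bound | $\tau+\sqrt\kappa+\tau\sqrt{\kappa/N}$ | $N+\sqrt{N\kappa}$ |

**Delays can cost only a constant factor.** If $N\ge\tau^2\log^22\tau$ and $\kappa\ge\tau^2\log^22N$, the time is $O(\sqrt\kappa\log(1/\varepsilon))$. This is the optimal order for synchronous training with no delays. It is reached with arbitrary heterogeneity, while on average only a fraction $1/\tau$ of the clients communicates in each slot.

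**The mean delay does not determine the cost.** A fixed latency $\tau$ gives $\sigma=(\tau+1)\sqrt L$, so every scheme needs time of order $\tau\sqrt\kappa\log(1/\varepsilon)$, even if each client starts a job in every slot. When $\kappa\ge N$ and $\tau\ge\sqrt N$, geometric delays with the same mean are faster by a factor $\sqrt N$, up to logarithms.

**Few channels suffice.** Hao et al. [1] leave the case of limited channels for future work. With $b$ randomly allocated channels, $\tau=N/b$, and the optimal time is $\tilde\Theta((N/b+\sqrt\kappa+\sqrt{N\kappa}/b)\log(1/\varepsilon))$. For $\kappa\ge N$, about $\sqrt N$ channels are necessary and sufficient for the synchronous rate, up to logarithms.

## VII. Conclusion

For memoryless, non-positively correlated response times, the cost of delays in ill-conditioned heterogeneous training is set by the worst coalition: the square root of its smoothness weight times the expected time of its first reply. A scheme that estimates gradient changes on all time scales attains this cost up to one logarithmic factor. Under random transmission failures with many clients, it removes the product of delay and condition number from the training time.

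Four questions remain open here: the exact logarithmic factor, adaptation to unknown response laws, positively correlated outages, and whether one gradient per job suffices for the same rate.
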